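\documentclass[reqno]{amsart}
\usepackage{mathtools,amssymb}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\ux{{\underline{x}}}
\def\uy{{\underline{y}}}
\def\uZ{{\underline{\theta}}}
\def\cC{{\mathcal C}}
\def\cD{{\mathcal D}}
\def\cG{{\mathcal G}}
\def\cH{{\mathcal H}}
\def\cK{{\mathcal K}}
\def\cL{{\mathcal L}}
\def\cN{{\mathcal N}}
\def\cP{{\mathcal P}}
\def\rank{{\rm rank}}
\def\ran{{\rm range}}
\def\sign{{\rm sign}}
\def\Pen{{\rm Pen}}
\def\tw{{\widetilde w}}
\def\txi{{\widetilde\xi}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Rank loss in wide ReLU networks]
{Rank loss along the geometrically adapted gradient flow in arbitrarily wide, randomly initialized ReLU networks}
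\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The geometrically adapted (Gauss--Newton) gradient flow reduces the $\cL^2$ cost at a uniform exponential rate for as long as the Jacobian of the network has full rank. We show that this hypothesis can fail with probability close to one, at arbitrarily large width and from a standard Gaussian initialization. We consider a shallow network of width $m$ with finely mollified ReLU activation, on $2M$ fixed inputs in $\R^M$, and add the constant $\rho m$ to all labels. There is a critical value $\kappa$ such that, as $m\to\infty$, the probability of a rank loss in finite time tends to zero for $\rho<\kappa$, and to an explicit positive limit for $\rho>\kappa$. This limit approaches $1-1/M$ for large $\rho$. Consequently, the width needed to train all labels of size $R$ on these inputs is of exact order $R$. For labels with two classes, we also prove that no solution of the differential-algebraic system which extends the flow past the rank loss approaches zero cost.
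\\ \\
MSC classes: 68T07, 37N40, 62M45
\end{abstract}

\maketitle

\section{Introduction and Main Results}

The gradient flow used to train a neural network depends on a choice of metric. In \cite{chen}, Chen proposed to take the Euclidean metric of the output layer. For overparametrized networks, the resulting {\em geometrically adapted gradient flow} is the continuous Gauss--Newton method. It decreases the $\cL^2$ cost at an exponential rate which does not depend on the labels or the initial data, so that a stopping time can be computed in advance, \cite[Theorems 2.1 and 2.2]{chen}. The only hypothesis is that the Jacobian of the outputs with respect to the parameters has full rank along the orbit. Whether this property persists along the orbits of wide networks is left open in \cite[Section 2.1]{chen}.

Our goal is to show that it need not persist, even for typical initial data, and to determine exactly when it fails in a model case. The inputs are the vectors $\pm e_1,\dots,\pm e_M$, and the initialization is Gaussian with zero biases. The Neural Tangent Kernel (NTK), \cite{jgh}, is initially well conditioned, and zero cost could be reached by fitting the output layer alone. We then add a common constant to all labels, which the output bias could absorb. In Theorem \ref{thm-main}, we prove that {\em once this constant exceeds a critical multiple of the width, the orbit loses rank in finite time with positive limiting probability}. We compute this probability, which can be arbitrarily close to one, and the time of the rank loss. Theorem \ref{thm-dae} shows that the extension of the flow to rank deficient points in \cite[Theorem 4.1]{chen} does not restore convergence to zero cost. Corollary \ref{cor-width} gives matching upper and lower bounds on the required width.

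The known sufficient conditions for preservation of the rank are perturbative. Zhang, Martens and Grosse \cite{zmg} prove convergence of the discrete method for wide ReLU networks with bounded labels, in the lazy regime \cite{cob} where the kernel hardly moves; see also \cite{cai,cayci}. The work closest to ours is by Arbel, Menegaux and Wolinski \cite{amw}. They show that in the mean-field scaling, the flow either converges or blows up in finite time, and they exclude blow-up if the output layer is nearly optimal at the start. Pointwise rank criteria are given in \cite{chemoo}. To our knowledge, it has not been shown before that this flow breaks down with probability close to one in wide, randomly initialized networks, nor has a threshold for this been located.

For the standard gradient flow, related negative results are known. Local minima at which all ReLU neurons act linearly on the data are constructed in \cite{ysj}. Holzm\"uller and Steinwart \cite{holste} prove that gradient descent fails with high probability on certain data sets, because the kinks of the neurons never reach the data. Boursier and Flammarion \cite{boufla} prove failure at every width for small initial data, because the neurons align. The idea that training can exhaust the nonlinear neurons of an arbitrarily wide network is present in their work. In the adapted flow, however, the path of the outputs is prescribed, and the constraint forces which maintain it are unbounded near a rank loss. Our main task is to control these forces while outputs of size $m$ are resolved to precision $O(1)$.

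Section \ref{sec-results} contains the precise statements. In Sections \ref{sec-ref} and \ref{sec-compare}, we compare the network with independent neurons, as is usual in mean-field theory, \cite{chibac,mmn}. The limiting kernel degenerates at a finite time, and Section \ref{sec-past} follows the finite network beyond that time. The proofs are completed in Section \ref{sec-proofs}.

\subsection{Definition of the mathematical model}

We fix $M\geq20$ and $N=2M$. The training inputs $\xi_1,\dots,\xi_N\in\R^M$ are the vectors $\pm e_1,\dots,\pm e_M$. We write $\txi_j=(\xi_j,1)$, and note that
\begin{equation}
 G_{jl}:=\txi_j\cdot\txi_l\in\{0,1,2\}\,,\qquad G_{jl}=2\ \hbox{ only for }j=l\,.
\end{equation}
The network has a scalar output and $m$ hidden neurons $\theta_i=(a_i,\tw_i)$, where $\tw_i=(w_i,b_i)\in\R^M\times\R$. Together with the output bias $\beta$, they form the parameter vector $\uZ\in\R^K$, $K=m(M+2)+1$. The output vector $\ux[\uZ]\in\R^N$ has components
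\begin{equation}
 x_j[\uZ]=\beta+\sum_{i=1}^m a_i\sigma(z_{ij})\,,\qquad z_{ij}:=\tw_i\cdot\txi_j\,.
\end{equation}
Following \cite{chen}, we mollify ReLU locally. We assume that $\sigma$ is convex, has a Lipschitz continuous derivative, and satisfies
\begin{equation}\label{eq-sigma}
 \sigma(z)=z_+\quad\hbox{for }|z|\geq\eta\,,\qquad 0<\eta\leq m^{-2}\,.
\end{equation}
All estimates will be uniform over such $\sigma$, however small $\eta$ is. The initial data $\uZ_0$ has independent components
\begin{equation}\label{eq-init}
 w_i(0)\sim\cN(0,{\bf 1}_{M\times M})\,,\qquad a_i(0)\sim\cN(0,1/m)\,,\qquad b_i(0)=\beta(0)=0\,.
\end{equation}
Given a label vector $\uy\in\R^N$, the cost is $\cC[\ux]=\frac1{2N}|\ux-\uy|^2$.

We let $u_N=(1,\dots,1)^T$. For $\ux\in\R^N$, we denote by $S_k(\ux)$ the mean of its two components belonging to the inputs $e_k$ and $-e_k$. Thus $\ux$ is the restriction of an affine function to the inputs if and only if $S_1(\ux)=\dots=S_M(\ux)$.

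\subsection{The geometrically adapted gradient flow}

Let $D=D[\uZ]\in\R^{N\times K}$ be the Jacobian of $\ux[\uZ]$, and let $\Pen[D]$ be its Moore--Penrose inverse. On the open set where $\rank(D)=N$, the flow of \cite{chen} is
\begin{equation}\label{eq-flow-s}
 \partial_s\uZ=-\Pen[D]\Pen[D]^T\nabla_{\uZ}\cC=\frac1N\Pen[D]\,(\uy-\ux[\uZ])\,.
\end{equation}
We call an orbit {\em global} if it exists in this set for all $s\geq0$. The differential-algebraic system of \cite[Theorem 4.1]{chen} is equivalent to \eqref{eq-flow-s} without any restriction on the rank.

As in \cite{cheewa}, we use the time variable $t=1-e^{-s/N}$, with $\partial_t$ denoted by a dot. With $\ux_0:=\ux[\uZ_0]$, the flow becomes
\begin{equation}\label{eq-flow}
 \dot\uZ=\Pen[D]\,v\,,\qquad v:=\uy-\ux_0\,,\qquad \ux[\uZ(t)]=\ux_0+tv\,.
\end{equation}
Writing $\dot\uZ=D^T\lambda$, we have
\begin{equation}\label{eq-neuron}
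 \dot a_i=\sum_j\lambda_j\sigma(z_{ij})\,,\qquad
 \dot{\tw}_i=a_i\sum_j\lambda_j\sigma'(z_{ij})\txi_j\,,\qquad
 \dot\beta=\mu:=\sum_j\lambda_j\,.
\end{equation}
Here $\lambda=\Theta^{-1}v$, where $\Theta=DD^T$ is the NTK,
\begin{equation}\label{eq-ntk}
 \Theta_{jl}=1+\sum_i\Big(\sigma(z_{ij})\sigma(z_{il})+a_i^2G_{jl}\sigma'(z_{ij})\sigma'(z_{il})\Big)\,.
\end{equation}

\subsection{The origin of the rank loss}

We describe the mechanism informally. A wide network raises its mean output most cheaply by increasing all $a_i$ and $b_i$; the output bias contributes little. By the time the mean has reached a certain value $\kappa m$, almost all neurons act linearly on the data, and each of the others is nonlinear at one input only. The neurons which are nonlinear at $\pm e_k$ add an amount $d_k\geq0$ to $S_k$, and $S_k-S_l=d_k-d_l$.

The prescribed path of the outputs only fixes the differences of the $d_k$. The flow therefore removes the smallest one, $d_{k_0}$, and carries the corresponding neurons far from their kinks. The rank is still full at this stage. However, the orbit is now confined to a region in which $S_{k_0}\leq S_k$ for all $k$. If the line $\ux_0+tv$ violates one of these inequalities at a later time, the orbit ends.

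\section{The threshold for rank loss}\label{sec-results}

We fix $\rho>0$ and $\uy'\in\R^N$, and consider the labels
\begin{equation}\label{eq-labels}
 \uy=\rho m\,u_N+\uy'\,,\qquad \Delta_k:=S_k(\uy')-S_1(\uy')>0\quad\hbox{for }k=2,\dots,M\,.
\end{equation}
Up to a renumbering of the axes, this admits an open dense set of vectors $\uy'$. The {\em two-class labels with gap $\Delta>0$} are those for which $\uy'$ equals $0$ at $\pm e_1$, and $\Delta$ at all other inputs.

\begin{theorem}\label{thm-main}
There is a constant $\kappa\in(0,\infty)$, depending only on $M$ and given by \eqref{eq-kappa}, such that the following holds with probability tending to one as $m\to\infty$.
\begin{enumerate}
\item[(a)] If $\rho<\kappa$, the orbit of \eqref{eq-flow-s} is global, and converges to a point of zero cost.
\item[(b)] Let $\rho>\kappa$ and $t_0:=\kappa/\rho$, and let $k_0$ be the minimizer of $k\mapsto S_k(\ux_0+t_0v)$. If $k_0=1$, the conclusion of {\rm (a)} holds. If $k_0\neq1$, let $t_*\in(t_0,1)$ be the first time after $t_0$ at which $k_0$ is not the unique minimizer of $k\mapsto S_k(\ux_0+tv)$. Then the orbit has full rank for $0\leq s<s_*:=-N\log(1-t_*)$. As $s\nearrow s_*$, it converges to a point $\uZ_*$ with
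\[
 \rank(D[\uZ_*])=N-1\,,\qquad \cC[\ux[\uZ_*]]=(1-t_*)^2\,\cC[\ux_0]\,.
\]
\end{enumerate}
For $\rho>\kappa$, the probability of a rank loss in finite time converges to
\begin{equation}\label{eq-prob}
 p(\rho)=1-\E\prod_{k=2}^M\Phi\Big(Z+\frac{\kappa\,\Delta_k}{\varsigma\,(\rho-\kappa)}\Big)\,,
 \qquad\varsigma:=\frac12\sqrt{1-\frac2\pi}\,,
\end{equation}
where $Z$ is a standard normal variable, and $\Phi$ is its distribution function.
\end{theorem}

The function $p$ increases from $0$ to $1-1/M$ on $(\kappa,\infty)$. The next theorem shows that the obstruction remains if the flow is continued.

\begin{theorem}\label{thm-dae}
Consider two-class labels with gap $\Delta$, and let $\rho>\kappa$. With probability tending to $p(\rho)$, every locally absolutely continuous solution of the differential-algebraic system with initial data $\uZ_0$ satisfies
\[
 \cC[\ux[\uZ(s)]]\geq\frac{\Delta^2}{2N}
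\]
on its entire interval of existence.
\end{theorem}

\subsection{Required width and a priori stopping time}

The rank loss can occur before any significant progress has been made. The a priori stopping time of \cite{chen} is then never reached.

\begin{corollary}\label{cor-width}
Let $0<\epsilon<1$ and $M\geq\max\{20,3/\epsilon\}$. There are $c,C>0$ such that the following holds for all sufficiently large $m$.
\begin{enumerate}
\item[(a)] There is a two-class label vector with $|\uy|\leq Cm$ for which, with probability at least $1-\epsilon$, the orbit loses rank at a cost larger than $(1-\epsilon)\,\cC[\ux_0]$.
\item[(b)] With probability at least $1-\epsilon$, the orbit is global for all labels with $|\uy|\leq cm$.
\end{enumerate}
\end{corollary}

\begin{proof}
For two-class labels and $k_0\neq1$, we have $t_*=g/(g+\Delta)$, where $g=S_1(\ux_0)-\min_kS_k(\ux_0)$. Since $\ux_0$ is bounded in probability, we can choose $\Delta$ such that $g/\Delta\leq\epsilon/2$ with probability at least $1-\epsilon/4$. We then choose $\rho$ with $p(\rho)\geq1-\epsilon/2$. This proves (a).

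Part (b) is the usual perturbative argument, compare \cite{amw,nguyen}. The matrix $(\sigma(z_{ij}))_{j,i}$ is a block of $D$. With probability tending to one, its least singular value at $\uZ_0$ is at least $2c_1\sqrt m$ for some $c_1>0$, by the law of large numbers and Lemma \ref{lm-kernel} below. This block is Lipschitz in $\uZ$, uniformly in $m$. Hence $|\dot\uZ|\leq|v|/(c_1\sqrt m)$ on a ball of radius $c_2\sqrt m$ around $\uZ_0$. If $|v|<c_1c_2m$, the orbit remains in this ball for $0\leq t\leq1$.
\end{proof}

\begin{remark}
By part {\rm (b)}, labels of size $m$ are necessary for the effect. The flow does not change if both the network and the labels are divided by $m$. In this mean-field normalization, which is used in \cite{amw}, the labels \eqref{eq-labels} are bounded. Our proof requires the fine mollification \eqref{eq-sigma}, and we make no claim for a fixed analytic activation.
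\end{remark}

\section{The comparison flow at infinite width}\label{sec-ref}

To leading order, $v$ is parallel to $u_N$. By symmetry, this suggests to study \eqref{eq-neuron} for exact ReLU, with $\lambda=u_N/N$ and initial data $(0,w,0)$, $w\neq0$. We construct this flow explicitly, and denote its time variable by $\tau$.

For $B\geq0$, let
\begin{equation}\label{eq-alpha}
 J(B):=\#\{k:|w_k|>B\}\,,\qquad\alpha(B):=\int_0^B\frac{N\,dB'}{N-1-J(B')}\,.
\end{equation}
For $A=\alpha(B)$, we define $\Gamma(A)=(\bar w,\bar b)$ by
\[
 \bar b=B+\frac AN\,,\qquad\bar w_k=\sign(w_k)\Big(|w_k|+\frac{\min\{A,\alpha(|w_k|)\}}N\Big)\,,
\]
and let $\bar z_j=\Gamma\cdot\txi_j$. Then $\bar b-|\bar w_k|$ has the sign of $B-|w_k|$, and equals it for $B\leq|w_k|$. With $H$ the indicator function of $(0,\infty)$, it follows that for almost all $A$,
\begin{equation}\label{eq-Gamma}
 \partial_A\Gamma=\frac1N\sum_jH(\bar z_j)\txi_j\,,\qquad
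 \partial_A\bar z_j\geq\frac{M-1}N\geq\frac15\,.
\end{equation}
The function
\begin{equation}\label{eq-psi}
 \psi(A):=\frac1N\sum_j(\bar z_j)_+=\bar b+\frac1N\sum_k(|w_k|-B)_+
\end{equation}
is piecewise affine, with slope $(1-J/N)^2+J/N^2\in[\frac14,1]$. Let $\bar A(\tau)$ solve $\bar A''=\psi(\bar A)$ with $\bar A(0)=\bar A'(0)=0$. The comparison flow is
\[
 \bar\theta(\tau;w):=\big(\bar a(\tau),\Gamma(\bar A(\tau))\big)\,,\qquad\bar a:=\bar A'\,.
\]
It is continuous in $(\tau,w)$, homogeneous of degree one in $w$, and equivariant under signed permutations of the coordinates. Moreover, $\bar a$, $B$ and all $\bar z_j$ are strictly increasing in $\tau$.

Let $\tau_k(w)$ be the time at which $B=|w_k|$. It is continuous in $w\neq0$ and homogeneous of degree zero. With $\E$ denoting the expectation over a standard Gaussian vector $w$, we define
\begin{equation}\label{eq-kappa}
 T:=\max_{|w|=1}\max_k\tau_k(w)\,,\qquad F(\tau):=\E\big[\bar a(\tau)\,\psi(\bar A(\tau))\big]\,,\qquad\kappa:=F(T)\,.
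\end{equation}
The function $F$ is continuous and strictly increasing, with $F(0)=0$. We call $T$ the {\em exit time}. After it, every comparison neuron acts linearly on the data. The following lemma shows that at time $T$, each neuron is close to its kink for at most one input.

\begin{lemma}\label{lm-exit}
\begin{enumerate}
\item[(a)] There is $c>0$ such that, if $|w_k|=\max_l|w_l|$ and $\xi_j=-\sign(w_k)e_k$, then
\[
 \bar a(T)\geq c|w|\,,\qquad\bar z_j(T)\geq0\,,\qquad\bar z_l(T)\geq c|w|\quad\hbox{for }l\neq j\,.
\]
\item[(b)] For every $j$ and $\tau\geq0$, the set $\{w:\bar z_j(\tau;w)=0\}$ has measure zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T_0:=\log(4M)$. We claim that
\begin{equation}\label{eq-T0}
 \tau_1(e_1)>T_0\,,\qquad\hbox{and}\qquad\tau_k(w)<T_0\ \hbox{ if }|w_l|\geq|w_k|\hbox{ for some }l\neq k\,.
\end{equation}
For $w=e_1$, we have $\psi(A)\leq A+1/N$. Hence $B\leq\bar A\leq(\cosh\tau-1)/N$, which is less than $1$ at $\tau=T_0$. This is the first claim.

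For the second, we may assume $|w_k|=1$. Let $u:=\frac1N\sum_{k'\neq k,l}|w_{k'}|$, and suppose that $B\leq1$ on $[0,T_0]$. From \eqref{eq-alpha},
\[
 \bar A\leq B+\frac1{M-1}\int_0^B(J+1)\,dB'\leq\frac{(M+2)B+2Mu}{M-1}\,.
\]
With $\omega:=\frac{M-1}{M+1}$, this and \eqref{eq-psi} give
\[
 X:=\frac1M-2u+\omega^2\bar A\ \leq\ \frac1M+\Big(1-\frac1M\Big)B\ \leq\ \min\{1,\psi(\bar A)\}\,.
\]
In particular, $X''\geq\omega^2X$. Since $\psi\geq u+1/M$, we have at time $5/(4\omega)$ that
\[
 X\geq\frac1M-2u+\frac{25}{32}\Big(u+\frac1M\Big)\,,\qquad\frac{X'}\omega\geq\frac54\Big(u+\frac1M\Big)\,.
\]
Let $\vartheta:=\exp(\omega T_0-\frac54)$. For $M\geq20$, we have $(4M)^{-2/(M+1)}\geq0.65$, and hence $\vartheta\geq0.7M\geq14$. Comparison with the equation $X''=\omega^2X$ yields
\[
 X(T_0)\geq\frac{97\vartheta+17\vartheta^{-1}}{64M}+u\,\frac{\vartheta-79\vartheta^{-1}}{64}>1\,.
\]
This contradiction proves \eqref{eq-T0}. It follows that $T>T_0$, and that $\bar z_l(T)>0$ for $l\neq j$ in (a). Homogeneity and compactness give (a).

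Part (b) is clear for $\tau=0$. For $\tau>0$, it suffices to show that the level sets of each $\tau_k$ in the chamber $w_1>\dots>w_M>0$ have measure zero. Between consecutive times $0<\tau_M<\dots<\tau_1$, the function $\bar A$ solves a linear equation with constant coefficients, and $\bar A'>0$. By the implicit function theorem, $\tau_M,\dots,\tau_1$ are therefore real analytic on the chamber. None of them is constant. Indeed, $\tau_k>0$ tends to zero at $e_1$ for $k\geq2$, while $\tau_1(e_1)>T_0>\tau_1(e_1+e_2)$.
\end{proof}

By (b), dominated convergence, and compactness of $[0,T]$,
\begin{equation}\label{eq-nu}
 \nu(\delta):=\sup_{\tau\leq T}\ \sum_j\E\Big[|w|^2\,{\bf 1}\{|\bar z_j(\tau)|\leq\delta|w|\}\Big]\longrightarrow0
 \qquad(\delta\to0)\,.
\end{equation}
The kernel of the comparison flow is $\bar\Theta=\bar\Theta^{(1)}+\bar\Theta^{(2)}$, where
\[
 \bar\Theta^{(1)}_{jl}(\tau):=\E\big[(\bar z_j)_+(\bar z_l)_+\big]\,,\qquad
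 \bar\Theta^{(2)}_{jl}(\tau):=\E\big[\bar a^2G_{jl}H(\bar z_j)H(\bar z_l)\big]\,.
\]

\begin{lemma}\label{lm-kernel}
The matrix $\bar\Theta(\tau)$ is continuous in $\tau$, and has $u_N$ as an eigenvector. For $0\leq\tau<T$, we have $\bar\Theta(\tau)\geq\bar\Theta^{(1)}(\tau)>0$.
\end{lemma}

\begin{proof}
Continuity follows from Lemma \ref{lm-exit}(b). Both summands are Gram matrices, and by symmetry, their entries only depend on $\xi_j\cdot\xi_l$. Let $\delta_\xi\in\R^N$ be the basis vector belonging to the input $\xi$. Then
\[
 u_N\,,\qquad\delta_{e_k}-\delta_{-e_k}\,,\qquad\delta_{e_k}+\delta_{-e_k}-\delta_{e_l}-\delta_{-e_l}\quad(k\neq l)
\]
are eigenvectors, and span $\R^N$. The inner products of the first two with $((\bar z_j)_+)_j$ are almost surely nonzero. For the third, the inner product is $(|w_k|-B)_+-(|w_l|-B)_+$. This is nonzero almost everywhere on the open set $\{\tau_k(w)>\tau\}$, which is not empty if $\tau<T$.
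\end{proof}

\section{Comparison with the finite network}\label{sec-compare}

From here on, the analysis is deterministic. Let $n_i:=|w_i(0)|$. We call a sequence of initial data with zero biases, indexed by widths $m\to\infty$, {\em admissible} if
\begin{enumerate}
\item[(A1)] the empirical distribution of the $w_i(0)$ converges weakly to the standard Gaussian distribution, with convergence of second moments;
\item[(A2)] $n_i\geq m^{-1/10}$ and $|a_i(0)|\leq m^{-1/3}$ for all $i$;
\item[(A3)] $\ux_0$ converges.
\end{enumerate}
We fix such a sequence, so that $v=\rho m\,u_N+O(1)$. The letters $c,C$ denote positive constants independent of $m$ and $i$. All $o(\cdot)$ terms refer to $m\to\infty$, and are uniform in $i$ and in time. We always take $m$ sufficiently large.

Since $\sigma''$ is not uniformly bounded, the stability of a single neuron has to be derived from the transversality in \eqref{eq-Gamma}.

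\begin{lemma}\label{lm-single}
Let $\theta(\tau)=(a,\tw)$, $0\leq\tau\leq\tau'\leq T$, solve the first two equations in \eqref{eq-neuron} in the time $\tau$, with continuous multipliers $\hat\lambda_j(\tau)\geq\frac1{2N}$ of sum one. Assume that $\theta(0)=(a_0,w,0)$ and $|a_0|+\eta\leq\zeta|w|$, with $\zeta$ sufficiently small. Then
\[
 |\theta(\tau)-\bar\theta(\tau;w)|\leq C|w|\,\varepsilon(\tau)\,,\qquad
 \varepsilon(\tau):=\zeta+\int_0^\tau\Big|\hat\lambda-\frac{u_N}N\Big|\,,
\]
where $C$ depends only on $M$.
\end{lemma}

\begin{proof}
By scaling, we may take $|w|=1$. Gronwall's inequality gives $|\theta|\leq C$. Since $\sigma\geq0$, the function $a$ is nondecreasing. Hence $\tw$ moves by $O(\zeta)$ while $a\leq0$.

Once $a>0$, we use $A:=\int_0^\tau a_+$ as the time variable. All $z_j$ are then nondecreasing, because $G_{jl}\geq0$. The largest of them exceeds $\eta$, so that $\partial_Ab\geq\frac1{2N}$. Thus $b\geq\eta$ for $A\geq A_0:=C\zeta$, and up to $A_0$, both $\tw$ and $\Gamma(A)$ are within $O(\zeta)$ of $(w,0)$. For $A\geq A_0$, at least one input in each pair $\pm e_k$ has $\sigma'=1$. Therefore, $\partial_Az_j\geq\frac{M-1}{2N}\geq\frac15$ for all $j$.

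Fix $\tau$, and let $E(A):=|\tw(A)-\Gamma(A)|$ for $A_0\leq A\leq A(\tau)$. Then
\[
 E(A)\leq C\varepsilon(\tau)+C\sum_j\int_{A_0}^A|\sigma'(z_j)-H(\bar z_j)|\,dA'\,.
\]
Let $A_j\geq A_0$ be the first value at which $\max\{z_j,\bar z_j\}\geq-\eta$. The $j$-th integrand vanishes before $A_j$. Both $z_j$ and $\bar z_j$ grow at a rate at least $\frac15$, so it vanishes again after $A_j+C(\eta+E(A_j))$. Hence
\[
 E(A)\leq C\varepsilon(\tau)+C\sum_{j:\,A_j<A}E(A_j)\,.
\]
Induction over the at most $N$ values $A_j$ gives $E\leq C\varepsilon(\tau)$. Consequently,
\[
 a(\tau)=\int_0^\tau\psi(A)+O(\varepsilon(\tau))\,,\qquad A(\tau)=\int_0^\tau a+O(\zeta)\,.
\]
As $\psi$ and $\Gamma$ are Lipschitz, Gronwall's inequality completes the proof.
\end{proof}

\begin{proposition}\label{prp-meanfield}
Fix $T'<T$. The solution of \eqref{eq-flow}, with $t>1$ allowed, exists with full rank until $\beta$ reaches $T'$. Up to that time, with $\tau=\beta(t)$,
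\[
 \theta_i(t)=\bar\theta(\tau;w_i(0))+o(n_i)\,,\qquad\rho t=F(\tau)+o(1)\,.
\]
\end{proposition}

\begin{proof}
By Lemma \ref{lm-kernel}, there is $\epsilon_0>0$ with the following property. If $\tau\leq T'$ and $|\Theta/m-\bar\Theta(\tau)|\leq\epsilon_0$, then $\Theta$ is invertible, $c\leq\mu\leq C$, and $\hat\lambda:=\lambda/\mu$ satisfies
\begin{equation}\label{eq-hatlambda}
 \hat\lambda_j\geq\frac1{2N}\,,\qquad\Big|\hat\lambda-\frac{u_N}N\Big|\leq C\,\Big|\frac\Theta m-\bar\Theta(\tau)\Big|+o(1)\,.
\end{equation}
As long as this is the case, $\tau=\beta$ can be used as the time variable, and Lemma \ref{lm-single} applies to all neurons with a common $\zeta=o(1)$, by (A2).

Let $\bar a_i$ and $\bar z_{ij}$ refer to the comparison neuron starting from $w_i(0)$. Replace the expectations in $\bar\Theta$ and $F$ by averages over these neurons. The averages converge for each $\tau$, by (A1) and Lemma \ref{lm-exit}(b). The convergence is uniform on $[0,T]$, since all entries are monotone in $\tau$ and the limits are continuous. In particular, $\Theta/m=\bar\Theta(0)+o(1)$ initially. From \eqref{eq-ntk} and Lemma \ref{lm-single}, we obtain, for some constant $C_1$,
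\begin{equation}\label{eq-kerneldiff}
\begin{split}
 \Big|\frac\Theta m-\bar\Theta(\tau)\Big|&\leq C\varepsilon(\tau)+C\chi(\tau)+o(1)\,,\\
 \chi(\tau)&:=\frac1m\sum_{i,j}n_i\bar a_i\,{\bf 1}\{|\bar z_{ij}(\tau)|\leq C_1\varepsilon(\tau)n_i\}\,.
\end{split}
\end{equation}

Divide $[0,T']$ into finitely many intervals of length at most $\delta$, and suppose that $C_1\varepsilon\leq\delta$. Consider one of them, with left endpoint $\tau_-$. A pair $(i,j)$ which contributes to $\chi$ somewhere in this interval satisfies $|\bar z_{ij}(\tau_-)|\leq C\delta n_i$. By (A1), the sum of $n_i^2/m$ over these pairs is at most $\nu(C\delta)+o(1)$. Moreover, $\partial_\tau\bar z_{ij}\geq\bar a_i/5$ by \eqref{eq-Gamma}. Therefore,
\[
 \chi(\tau)\leq C\nu(C\delta)+o(1)\,,\qquad\int_{\tau_-}^\tau\chi\leq C\big(\nu(C\delta)+o(1)\big)\,\varepsilon(\tau)\,.
\]
Together with \eqref{eq-hatlambda} and \eqref{eq-kerneldiff}, this gives
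\[
 \varepsilon(\tau)\leq\varepsilon(\tau_-)+C\big(\delta+\nu(C\delta)\big)\,\varepsilon(\tau)+o(1)\,.
\]
By \eqref{eq-nu}, we can fix $\delta$ so small that $\varepsilon(\tau)\leq2\varepsilon(\tau_-)+o(1)$, and that the bound in \eqref{eq-kerneldiff} is below $\epsilon_0/2$. Iteration yields $\varepsilon=o(1)$. By continuity, the conditions $C_1\varepsilon\leq\delta$ and $|\Theta/m-\bar\Theta|\leq\epsilon_0$ then persist up to $T'$. The solution is bounded and has full rank, so it exists that long.

Finally, the mean of the components of $\ux$ equals $m(F(\tau)+o(1))$ by Lemma \ref{lm-single}, and $\rho mt+O(1)$ by \eqref{eq-flow}.
\end{proof}

\section{Constrained dynamics past the exit time}\label{sec-past}

At the exit time, the rank of $\bar\Theta$ drops to $M+1$, and the above comparison breaks down. The remaining directions of output space are then controlled by a vanishing fraction of the neurons.

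\subsection{Ordered and prepared configurations}

For each neuron, choose $k(i)$ maximizing $|w_{ik}(0)|$, and let $j(i)$ be the index of the input $-\sign(w_{ik(i)}(0))e_{k(i)}$. We define
\[
 I_k:=\{i:k(i)=k\}\,,\qquad r_i:=-z_{ij(i)}\,,\qquad\varphi(r):=\sigma(-r)+r\,.
\]
The function $\varphi$ is convex, with $\varphi(r)\geq r_+$, and equality for $|r|\geq\eta$. Moreover, $0\leq\varphi'\leq1$, and $\varphi(r)>0$ if and only if $\varphi'(r)>0$.

We call $\uZ$ {\em ordered} if $a_i>0$ and $z_{ij}>\eta$ for all $i$ and all $j\neq j(i)$. Since $\sigma(z)=z+\varphi(-z)$, an ordered configuration satisfies
\begin{equation}\label{eq-dk}
 S_k(\ux[\uZ])=\beta+\sum_ia_ib_i+d_k\,,\qquad d_k:=\frac12\sum_{i\in I_k}a_i\varphi(r_i)\geq0\,.
\end{equation}

\begin{lemma}\label{lm-range}
Let $\uZ$ be ordered, and let $L\neq\emptyset$ be a set of neurons with $r_i\leq-\eta$. Then
\[
 \ran(D)=\{v\in\R^N:\ S_k(v)=S_l(v)\hbox{ whenever }d_k=d_l=0\}\,.
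\]
Assume in addition that $\min_ia_i\geq cm^{-1/10}$ and $\sum_La_i^2\geq cm$. Let $k_0$ minimize $d_k$. For each $k\neq k_0$ with $d_k>0$, choose $i_k\in I_k$ with $\varphi(r_{i_k})>0$. Then every $v=\rho m\,u_N+O(1)$ in $\ran(D)$ satisfies
\begin{equation}\label{eq-speed}
 |\Pen[D]\,v|\leq Cm^{1/2}+Cm^{1/10}\sum_k\frac1{\varphi'(r_{i_k})}\,.
\end{equation}
\end{lemma}

\begin{proof}
If $d_k=0$, then $\nabla_{\uZ}d_k=0$. By \eqref{eq-dk}, this gives one inclusion. Conversely, let $v$ satisfy the stated conditions. We vary each $b_{i_k}$ by
\[
 -\frac{2\,(S_k(v)-S_{k_0}(v))}{a_{i_k}\varphi'(r_{i_k})}\,.
\]
The resulting variation of $\ux$ differs from $v$ by a vector whose $S_k$ all agree. This vector has the form $(h\cdot\txi_j)_j$, and is produced by varying $\tw_i$, $i\in L$, by $a_ih/\sum_La_i^2$. Hence $v\in\ran(D)$. Under the additional assumptions, $|h|\leq Cm+C\sum_k1/\varphi'(r_{i_k})$. Now \eqref{eq-speed} follows, because $\Pen[D]v$ is the preimage of least norm.
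\end{proof}

We call a sequence of configurations {\em prepared} if, for some constant $c_0>0$,
\begin{enumerate}
\item[(P1)] $a_i\geq2c_0n_i$ and $|\theta_i|\leq n_i/c_0$ for all $i$, and $z_{ij}\geq2c_0n_i$ for $j\neq j(i)$;
\item[(P2)] $U:=\max_i(r_i-\eta)_+/n_i=o(1)$;
\item[(P3)] $\sum_{i\notin L}n_i^2=o(m)$, where $L:=\{i:r_i\leq-2\eta\}$;
\item[(P4)] $\sum_ia_iw_i=o(m)$ and $\sum_ib_iw_i=o(m)$.
\end{enumerate}
Letting $T'\nearrow T$ sufficiently slowly with $m$ in Proposition \ref{prp-meanfield}, we find times $t_1=t_1(m)$ at which $\theta_i=\bar\theta(T;w_i(0))+o(n_i)$. Then
\begin{equation}\label{eq-t1}
 t_1\to\kappa/\rho\,,\qquad\hbox{and}\qquad\uZ(t_1)\hbox{ is prepared.}
\end{equation}
Indeed, (P1) and (P2) follow from Lemma \ref{lm-exit}(a). Using (A1), (P3) follows from \eqref{eq-nu}, and (P4) from the symmetry $w\mapsto-w$.

\subsection{Propagation of prepared configurations}

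The following is our main estimate. It is formulated so as to apply after a rank loss as well.

\begin{proposition}\label{prp-prepared}
Let $v=\rho m\,u_N+O(1)$. Let $\uZ(t)$ be absolutely continuous on an interval $[t_-,t_+]$ of length at most one, which may depend on $m$, with $\dot\ux=v$ and $\dot\uZ=\Pen[D]v$ almost everywhere. Assume that $\uZ(t_-)$ is prepared, and let $L$ be the set in {\rm (P3)} at time $t_-$. Let $k_0\in\cD\subset\{1,\dots,M\}$ and $g_k:=S_k(\ux)-S_{k_0}(\ux)$. Assume that $g_k(t_-)\geq c$ for $k\notin\cD$, and that one of the following holds throughout the interval:
\begin{enumerate}
\item[(I)] $\cD=\{k_0\}$, and $g_k\geq c$ for $k\neq k_0$;
\item[(II)] $d_k=0$ for $k\in\cD$, and $g_k\geq m^{-3/4}$ for $k\notin\cD$.
\end{enumerate}
Then $\uZ(t)$ is prepared, uniformly in $t$, and
\begin{equation}\label{eq-escape}
 r_i(t)\leq r_i(t_-)+n_i\big(o(1)-c\,(t-t_-)\big)\qquad\hbox{for }i\in L\cup I_{k_0}\,.
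\end{equation}
\end{proposition}

\begin{proof}
The functions $g_k$ are affine in $t$, with bounded slopes. We work on the maximal initial subinterval on which
\begin{equation}\label{eq-boot}
\begin{gathered}
 a_i\geq c_0n_i\,,\qquad z_{ij}\geq c_0n_i\ \ (j\neq j(i))\,,\qquad|\theta_i|\leq C_0n_i\,,\\
 U\leq u_0\,,\qquad r_i\leq-\eta\ \ (i\in L)\,,
\end{gathered}
\end{equation}
and we will improve all of these inequalities. The constant $C_0$ is chosen in Step 4 in terms of $c_0$, $\rho$ and $M$. The constant $u_0\leq1$ is chosen in Step 2, and no other constant depends on it. All integrals start at $t_-$.

Write $\dot\uZ=D^T\lambda$, and let
\[
 h=(q,\mu):=\sum_j\lambda_j\txi_j\,,\qquad\pi_k:=2S_k(\lambda)-\mu\,,\qquad\gamma_i:=h\cdot\txi_{j(i)}\,.
\]
For $i\in I_k$, we have $\lambda_{j(i)}=\frac12(\pi_k+\gamma_i)$, and \eqref{eq-neuron} becomes
\begin{align}
 \dot a_i&=h\cdot\tw_i+\tfrac12(\pi_k+\gamma_i)\varphi(r_i)\,,\label{eq-adot}\\
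 \dot\tw_i&=a_i\big(h-\tfrac12(\pi_k+\gamma_i)\varphi'(r_i)\txi_{j(i)}\big)\,,\label{eq-wdot}\\
 \dot r_i&=a_i\big(\pi_k\varphi'(r_i)-\gamma_i(1-\varphi'(r_i))\big)\,.\label{eq-rdot}
\end{align}

\smallskip\noindent{\em Step 1. The affine part of the multiplier.}
Let $k\notin\cD$. Since $d_k\geq g_k\geq m^{-3/4}$ and $\eta\sum_ia_i\leq C/m$,
\begin{equation}\label{eq-deep}
 \sum_{i\in I_k}a_i(r_i-\eta)_+\geq2d_k-\eta\sum_ia_i\geq g_k\,.
\end{equation}
In particular, $I_k$ contains a neuron with $r_i>\eta$. By \eqref{eq-speed}, $|\dot\uZ|\leq C\sqrt m$. By (P3) and the Cauchy--Schwarz inequality, the neurons outside $L$ thus contribute $o(m)$ to $D\dot\uZ=v$. It follows that
\[
 \cK h=(0,\rho)+o(1)\,,\qquad\cK:=\frac1m\Big(e\,e^T+\sum_{i\in L}\big(\tw_i\tw_i^T+a_i^2\,{\bf 1}\big)\Big)\,,
\]
where $e=(0,1)\in\R^M\times\R$. As $c_0^2\leq\cK\leq C$, we have $|h|\leq2\rho/c_0^2$.

Let $\Lambda:=\frac1m(|\sum_La_iw_i|+|\sum_Lb_iw_i|)$. The first $M$ rows of the equation for $h$ give $|q|\leq C\Lambda+o(1)$. For $i\in L$, we have $\dot a_i=\mu b_i+q\cdot w_i$, $\dot b_i=\mu a_i$ and $\dot w_i=a_iq$, so that $\dot\Lambda\leq C(\Lambda+|q|)$. Since $\Lambda(t_-)=o(1)$, Gronwall's inequality and the last row yield
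\begin{equation}\label{eq-mu}
 \Lambda=o(1)\,,\qquad q=o(1)\,,\qquad\mu\geq c\,,\qquad\gamma_i=\mu+o(1)\,.
\end{equation}
Moreover, $b_i\geq c_0n_i$, because $b_i$ is the mean of $z_{ij}$ over any pair of opposite inputs. Hence $h\cdot\tw_i>0$.

Let $P:=\sum_{k\notin\cD}|\pi_k|$. We may assume that
\begin{equation}\label{eq-piD}
 -M\mu-P\leq\pi_k\leq-\mu+P\qquad\hbox{for }k\in\cD\,.
\end{equation}
In case (I), this follows from $\sum_k\pi_k=-(M-1)\mu$. In case (II), $\varphi(r_i)=\varphi'(r_i)=0$ on $I_k$ for $k\in\cD$, so that we can replace $\pi_k$ by $-\mu$ in \eqref{eq-adot}--\eqref{eq-rdot}. Consequently,
\begin{equation}\label{eq-rbound}
 \dot r_i\leq a_iP\quad\hbox{for all }i\,,\qquad\dot r_i\leq a_i\Big(P-\frac\mu2\Big)\quad\hbox{for }i\in L\cup I_{k_0}\,.
\end{equation}

\smallskip\noindent{\em Step 2. We have $\dot d_k\leq Cg_k$ for $k\notin\cD$.}
In case (II), $d_k=g_k$ is affine, and if it increases, then it is at least $c$. In case (I), there is at each time an index $l$ with $\pi_l\leq-\mu/2$. For $i\in I_l$, we then have $\dot r_i\leq-cn_i$ and $\dot a_i\leq Cn_i$. By convexity, $\varphi(r_i)\leq(u_0n_i+2\eta)\varphi'(r_i)$. Hence
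\[
 2\dot d_l\leq\sum_{i\in I_l}n_i^2\varphi'(r_i)\big(Cu_0+o(1)-c\big)\leq0
\]
if $u_0$ is small. By \eqref{eq-dk}, $\dot d_k=\dot d_l+S_k(v)-S_l(v)\leq C$, and $g_k\geq c$.

\smallskip\noindent{\em Step 3. We have $U=o(1)$ and $\int P=o(1)$.}
Let $k\notin\cD$. We split
\[
 \varphi(r_i)=(r_i-\eta)_++\ell_i\,,\qquad\ell_i:=\varphi(\min\{r_i,\eta\})\in[0,\eta]\,.
\]
Let $W_k$ be the sum of $a_i^2$ over those $i\in I_k$ with $r_i>\eta$. For these neurons, $\dot r_i=a_i\pi_k$. If $\pi_k>0$, then $\dot a_i\geq0$ on $I_k$ by \eqref{eq-adot}, and hence $2\dot d_k\geq W_k\pi_k+\sum_{I_k}a_i\dot\ell_i$. If $\pi_k\leq0$, then $\dot\ell_i\leq0$ on $I_k$ by \eqref{eq-rdot}. In both cases, Step 2 gives, almost everywhere,
\[
 0\leq\frac{W_k}{g_k}(\pi_k)_+\leq Q_k:=C-\frac1{g_k}\sum_{i\in I_k}a_i\dot\ell_i\,.
\]
By \eqref{eq-deep}, $g_k\leq CUW_k$. Therefore,
\begin{equation}\label{eq-piplus}
 (\pi_k)_+\leq C\,U\,Q_k\,.
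\end{equation}
To control the negative part of $\pi_k$, consider $U_k:=\max_{i\in I_k}(r_i-\eta)/n_i$. It is positive by \eqref{eq-deep}, and $\dot U_k=(a_i/n_i)\pi_k$ almost everywhere, for a maximizing $i$. Thus
\[
 0<U_k(t)\leq U(t_-)+C_0\int^t(\pi_k)_+-c_0\int^t(\pi_k)_-\,.
\]
With $Q:=\sum_{k\notin\cD}Q_k$, this, \eqref{eq-rbound} and \eqref{eq-piplus} imply
\begin{equation}\label{eq-gronwall}
 U(t)+\int^tP\leq CU(t_-)+C\int^tUQ\,.
\end{equation}
It remains to bound $\int Q$. We integrate by parts, and use $0\leq\ell_i\leq\eta\leq m^{-2}$, $|\dot a_i|\leq Cn_i(1+P)$, and $\int|\dot g_k|/g_k^2\leq m^{3/4}$. This gives
\[
 \int^tQ\leq C+C\eta\,m^{3/4}\Big(\sum_in_i\Big)\Big(1+\int^tP\Big)\leq C+Cm^{-1/4}\int^tQ\,,
\]
where the last step uses \eqref{eq-gronwall} and $U\leq1$. Hence $\int Q\leq C$. Since $U(t_-)=o(1)$, the claim follows from \eqref{eq-gronwall} by Gronwall's inequality.

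\smallskip\noindent{\em Step 4. Conclusion.}
By \eqref{eq-adot}, \eqref{eq-wdot} and \eqref{eq-piD}, $|\dot\theta_i|\leq C_M(|h|+P)|\theta_i|$, with $C_M$ depending only on $M$. This improves the third inequality in \eqref{eq-boot} if $C_0:=2c_0^{-1}\exp(2C_M\rho/c_0^2)$. Since $\varphi(r_i)=o(n_i)$ and $h\cdot\tw_i>0$, \eqref{eq-adot} gives $a_i(t)\geq a_i(t_-)-o(n_i)$. For $i\in I_k$ and $j\neq j(i)$, we have $G_{jj(i)}\in\{0,1\}$, and therefore
\[
 \dot z_{ij}\geq a_i\Big(\mu-|q|-\frac12\big((\pi_k)_++\gamma_i\big)\Big)\geq-a_iP\,.
\]
Thus $z_{ij}(t)\geq z_{ij}(t_-)-o(n_i)$. Finally, $\dot r_i=-a_i\gamma_i<0$ for $i\in L$.

All inequalities in \eqref{eq-boot} are now improved, so they hold on $[t_-,t_+]$. We have also verified (P1)--(P3), with a smaller $c_0$, and (P4) follows from (P3) and \eqref{eq-mu}. Integration of \eqref{eq-rbound} gives \eqref{eq-escape}.
\end{proof}

\section{Rank loss in finite time}\label{sec-proofs}

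\subsection{Rank loss in the geometrically adapted gradient flow}

\begin{proof}[Proof of Theorem \ref{thm-main}]
We first reduce the claim to admissible sequences. Under \eqref{eq-init}, the convergence in (A1) holds in probability. Condition (A2) holds with probability tending to one, since the event $n_i<m^{-1/10}$ has probability $O(m^{-M/10})$. By the central limit theorem, $\ux_0$ converges in law to a Gaussian vector. Up to an error which vanishes in probability, $S_k(\ux_0)=\frac12\sum_ia_i(0)|w_{ik}(0)|$. Hence
\begin{equation}\label{eq-clt}
 \big(S_k(\ux_0)-S_1(\ux_0)\big)_k\longrightarrow\varsigma\,(Z_k-Z_1)_k\qquad\hbox{in law,}
\end{equation}
with independent standard normal variables $Z_k$.

For $\rho>\kappa$, let $\cG$ be the set of $\ux\in\R^N$ for which $\min_kS_k((1-t)\ux+t\uy')$ is attained once at $t=t_0$, and at most twice for every $t\in[t_0,1]$. For $\rho<\kappa$, let $\cG=\R^N$. The set $\cG$ is open. It has full measure under the limit law, because a threefold tie at some $t<1$ confines two of the differences in \eqref{eq-clt} to a line.

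It suffices to prove (a) and (b), for large $m$, along every admissible sequence with $\lim\ux_0\in\cG$. Indeed, suppose that they failed with probability at least $\epsilon$ for infinitely many $m$. Choose a compact subset of $\cG$ which contains $\ux_0$ with probability at least $1-\epsilon/2$ for large $m$. We could then select an admissible sequence of counterexamples with $\ux_0$ in this subset.

Formula \eqref{eq-prob} follows from (b) and \eqref{eq-clt}. The probability that $k_0=1$ tends to the probability that $(1-t_0)\varsigma(Z_k-Z_1)+t_0\Delta_k>0$ for all $k\geq2$, and $t_0/(1-t_0)=\kappa/(\rho-\kappa)$.

\smallskip\noindent{\em Global orbits.}
If $\rho<\kappa$, choose $T'<T$ with $F(T')>\rho$. By Proposition \ref{prp-meanfield}, the solution of \eqref{eq-flow} exists with full rank beyond $t=1$. This proves (a).

Let $\rho>\kappa$. By \eqref{eq-t1}, the solution is prepared at a time $t_1\to t_0$. If $k_0=1$, then the affine functions $g_k$, $k\neq1$, are at least $c$ at $t_1$ and at $1$, and hence in between. Case (I) of Proposition \ref{prp-prepared} applies on $[t_1,t]$ for every $t\leq1$ up to which the solution exists. Since $d_k\geq g_k$, Lemma \ref{lm-range} shows that the solution stays in a compact set on which $D$ has full rank. It therefore exists up to and including $t=1$.

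\smallskip\noindent{\em Removal of $d_{k_0}$.}
Let $k_0\neq1$. Since $\lim\ux_0\in\cG$, the times $t_*$ converge to a limit in $(t_0,1)$. There is exactly one $k_1\neq k_0$ with $g_{k_1}(t_*)=0$. It satisfies $\dot g_{k_1}\leq-c$, while $g_k\geq c$ on $[t_1,t_*]$ for $k\neq k_0,k_1$.

Fix $t_2\in(t_0,\lim t_*)$, and let $L$ be the set in (P3) at time $t_1$. As before, case (I) shows that the solution reaches $t_2$. By (P2) and \eqref{eq-escape},
\begin{equation}\label{eq-margin}
 r_i\leq-cn_i\qquad\hbox{for }i\in L\cup I_{k_0}
\end{equation}
at time $t_2$. In particular, $d_{k_0}=0$.

Define $t_3$ by $g_{k_1}(t_3)=m^{-3/4}$, so that $t_*-t_3\leq Cm^{-3/4}$. On $[t_2,t_3]$, case (II) with $\cD=\{k_0\}$ applies for as long as $d_{k_0}=0$. By \eqref{eq-escape}, it preserves \eqref{eq-margin} with a smaller constant, so that $d_{k_0}$ cannot become positive. Hence the solution reaches $t_3$ with full rank, and is prepared there.

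\smallskip\noindent{\em Approach to the rank loss.}
Consider times $t_3\leq t<t_*$ up to which $|\uZ(t)-\uZ(t_3)|\leq m^{-1/8}$. Since $m^{-1/8}=o(\min_in_i)$, the configuration is still prepared and satisfies \eqref{eq-margin}. Thus $d_k=g_k>0$ for $k\neq k_0$, and $D$ has full rank. For $k\neq k_0,k_1$, the set $I_k$ contains a neuron with $\varphi'(r_i)=1$, as in \eqref{eq-deep}. Since $\sum_ia_i\leq Cm$, the set $I_{k_1}$ contains a neuron with $\varphi(r_i)\geq c(t_*-t)/m$. By \eqref{eq-speed},
\[
 |\dot\uZ(t)|\leq Cm^{1/2}+Cm^{1/10}\,(\varphi^{-1})'\Big(\frac{c\,(t_*-t)}m\Big)\,,
\]
where $\varphi^{-1}$ is defined on $(0,\infty)$. As $-\eta\leq\varphi^{-1}(u)\leq u$, integration gives
\[
 \int_{t_3}^t|\dot\uZ|\leq Cm^{1/2}(t_*-t_3)+Cm^{1/10}\big(t_*-t_3+m\eta\big)\leq Cm^{-1/4}\,.
\]
This is smaller than $m^{-1/8}$. The solution therefore exists for all $t<t_*$, and has a prepared limit $\uZ_*$ satisfying \eqref{eq-margin}. At $\uZ_*$, precisely $d_{k_0}$ and $d_{k_1}$ vanish. By Lemma \ref{lm-range}, $\rank(D[\uZ_*])=N-1$. The value of the cost follows from \eqref{eq-flow}.
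\end{proof}

\subsection{Continuation by the differential-algebraic system}

\begin{proof}[Proof of Theorem \ref{thm-dae}]
By uniqueness on the set of full rank, every solution agrees with the orbit of Theorem \ref{thm-main} as long as the latter exists. For $k_0=1$, its cost tends to zero. It remains to prove the bound along admissible sequences with $\lim\ux_0\in\cG$ and $k_0\neq1$. For two-class labels, $k_1=1$. The cost decreases up to $t_*$, so it suffices to consider $t\geq t_*$, where
\[
 \dot\uZ=\frac1{1-t}\Pen[D]\,(\uy-\ux)\,,\qquad\uZ(t_*)=\uZ_*\,.
\]
Let $\cH:=\{\ux:S_1(\ux)=S_{k_0}(\ux)\}$, and let $\cP$ be the orthoprojector onto $\cH$.

Consider the maximal interval starting at $t_*$ on which the solution is ordered, $r_i<-\eta$ for $i\in L\cup I_{k_0}$, and $d_k>0$ for $k\neq1,k_0$. On this interval, $d_1=g_1$. Wherever $d_1>0$, the rank is full by Lemma \ref{lm-range}, and hence, almost everywhere on this set,
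\[
 \dot d_1=-\frac{\Delta+d_1}{1-t}<0\,.
\]
Since $d_1(t_*)=0$, it follows that $d_1$ vanishes identically. Thus $\ran(D)=\cH$ and $\ux\in\cH$. As $\uy-\ux(t_*)=(1-t_*)v$, we obtain
\[
 \ux(t)=\ux(t_*)+(t-t_*)\cP v\,,\qquad\dot\uZ=\Pen[D]\,\cP v\,,\qquad\cP v=\rho m\,u_N+O(1)\,.
\]
For $k\neq1,k_0$, the affine function $g_k$ is at least $c$ at $t_*$, and equals $\Delta/2$ at $t=1$. Case (II) of Proposition \ref{prp-prepared} therefore applies, with $\cD=\{1,k_0\}$ and velocity $\cP v$. Together with \eqref{eq-margin}, it shows that the strict inequalities defining our interval hold with a margin independent of $t$. The interval is hence the entire remaining interval of existence. On it, $\ux\in\cH$, and
\[
 \cC[\ux]\geq\frac1{2N}|\uy-\cP\uy|^2=\frac{\Delta^2}{2N}\,,
\]
as claimed.
\end{proof}

\end{document}
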